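\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Exact Corners of the $K$-User Secure Coded Caching Tradeoff
under Block Placement or Fixed Combining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study zero-error secure coded caching with $N$ files and any number
$K\ge3$ of users. The best known general schemes have memory--rate
corners $(1+(N-1)t/(K-t),\,K/(t+1))$ for $0\le t\le K-2$, and
$((N-1)(K-1),1)$. We prove that their memory is exactly minimal at all $K$
corner rates in two classes of possibly nonlinear codes. In the first, the
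files other than a reference file are placed in separately encoded blocks
of at most $(N-1)/K$ files, and delivery is arbitrary. In the second,
placement and delivery are arbitrary, and each user reads one file's worth
of the broadcast through a demand-independent additive map. Between corners,
neither class saves more than one third of a file of memory. For $N\ge K+1$,
we determine the entire tradeoff under file-by-file placement, provided that
delivery is local to the requested files or the shares carry no spare
randomness. The converse removes one file unit from the caches by
conditioning on a broadcast, and then serves several independent copies of
the conditioned system at the rate of one. The unrestricted problem remains
open. We show that, for two files and seven users, Shannon-type inequalities
on the variables of the code cannot extend our bound to all codes.
\end{abstract}

\section{Introduction}

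In secure coded caching, a user must obtain the file it requests and
remain ignorant of the rest of the library. Fang, Liu, and Kang
\cite{fang3} recently found the optimal memory--rate tradeoff for three
users. With at least four files, it is the curve of a known scheme, which
has one interior corner. With $K$ users, that scheme has $K-2$ interior
corners. This paper asks whether they can be improved by a better secret
sharing, a better distribution of keys, or a better delivery rule. We show
that they cannot, for any $K$, as long as the placement splits into blocks
that each contain at most a $1/K$ fraction of the nonreference files. We
reach the same conclusion for arbitrary placement when the receivers
combine the broadcast in a fixed additive way.

\subsection{Related Work}

Maddah-Ali and Niesen \cite{man} introduced coded caching. Without secrecy,
the exact tradeoff under uncoded placement is known for every number of
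users \cite{wan,yu2018}. For coded placement, Yu, Maddah-Ali, and Avestimehr
\cite{yu2019} proved a gap of about two, and exactness for at most five
users as the library grows. The proof of their Theorem~4 compares groups of
demands in which many users request a common file. Our staircase inequality
in Section~\ref{sec:corner} is an adaptation of that argument.

Ravindrakumar et al.\ \cite{rpkp} introduced the security requirement used
here. Their scheme shares each file separately and masks the multicast
packets with keys. It is optimal within a factor of 16 when $N\ge K$. Meel
and Rajan \cite{meel} built schemes of the same form from placement delivery
arrays. Fang, Liu, and Kang determined the two endpoints of the tradeoff
\cite{fangend}. By sharing differences from a reference file, they attained
the corners studied here, and they proved a gap of $9/2$ when demand privacy
is also required \cite{fangjoint}. Their converses in \cite{fangjoint,fang3}
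bound a cache's entropy given a broadcast and the decoded file. We use that
bound, and we use the pivot argument of \cite{fang3} for the last segment
of the curve. In the file-security model, we know of no published converse
that meets an interior corner when $K\ge4$ and $N\ge3$.

Linear programming over Shannon-type inequalities has produced exact
converses for small caching systems \cite{tian2018}. In the neighboring
problem of exact-repair storage with $k=d$, Tian \cite{tian2026} recently
extended the linear converse to all codes. We do not use that result.

\subsection{Results}

Memory $M$ and worst-case rate $R$ are measured in files. Put
\begin{equation}
 R_t=\frac K{t+1},\qquad
 M_t=\begin{cases}
 1+\dfrac{(N-1)t}{K-t},&0\le t\le K-2,\\[2mm]
 (N-1)(K-1),&t=K-1.
 \end{cases}
 \label{eq:corners}
\end{equation}
Our main result is that every code with block placement or fixed combining
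satisfies
\[
 \frac{M-1}{M_t-1}+\frac{R-1}{R_t-1}\ge2,\qquad 1\le t\le K-2.
\]
The bound holds with equality at $(M_t,R_t)$. It involves no limit in $N$
or $K$ and no additive error. The encoders may be nonlinear. Thus a code
that improves an interior corner must violate both structural conditions.

In these two classes, memory sharing between the corners is optimal to
within one third of a file. It is exactly optimal for $N\ge K+1$ under
file-by-file placement with local delivery or minimal randomness.

We do not prove these bounds for unrestricted codes. For $N=2$ and $K=7$,
the displayed bound includes $M+R\ge7/2$. We show that the Shannon-type
constraints of the unrestricted model admit $M=R=5/3$. Removing the
structural conditions therefore requires more than those constraints.

\subsection{Proof Ideas}

The memory of an interior corner is one file of keys plus a cost for each
of $N-1$ files. To separate these terms, fix a broadcast for which all users
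but one request $W_1$. Given this broadcast and $W_1$, each of those users
has at most $M-1$ files of cache entropy and knows nothing about the other
$N-1$ files. The conditioning may create complicated dependence among the
files and the keys. We make no attempt to analyze that dependence.

Instead, we treat the entire conditioned system as one large file and take
several independent copies of it. Under either structural condition, one
message of the original size can serve different users from different
copies. We call this operation merging. It uses only zero-error recovery,
so it remains valid under the conditioned distribution.

Independent copies have additive cache entropies. A telescoping argument
then decodes the copies one after another and removes each decoded copy
from all the caches. This produces the triangular coefficients of the
corner bound.

The user who does not request $W_1$ learns one file from the conditioning.
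The corners can be proved without that user. The segments require all $K$
users, and this costs one file unit. Under file-by-file placement with
either additional condition, we recover that unit by choosing the
conditioning separately for each file and each copy.

Section~\ref{sec:model} states the theorems. Sections~\ref{sec:ind}
and~\ref{sec:merge} supply the two ingredients, and
Sections~\ref{sec:corner}--\ref{sec:high} prove the converses. The
appendices contain the matching codes and the Shannon-type obstruction.

\section{Model and Exact Boundary}\label{sec:model}

There are $K\ge3$ users and $N\ge2$ independent files $W_1,\ldots,W_N$,
each uniform on a finite set $\mathcal W$. Put $F=\log_2|\mathcal W|>0$,
$[n]=\{1,\ldots,n\}$, and $V=(W_2,\ldots,W_N)$. The server has a finite
random seed $S$, independent of the files. We call $(W_{[N]},S)$ the
\emph{state}. The cache $Z_k\in\mathcal Z_k$ of user $k$ is a function of
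the state. So is the broadcast $X_{\bm d}\in\mathcal X_{\bm d}$ for each
public demand $\bm d\in[N]^K$. For all $k$ and $\bm d$, we require
\begin{align}
 H(W_{d_k}\mid Z_k,X_{\bm d})&=0,\label{eq:decode}\\
 I(W_{[N]\setminus\{d_k\}};Z_k,X_{\bm d})&=0.\label{eq:secure}
\end{align}
An \emph{$(M,R)$ code} has $\log_2|\mathcal Z_k|\le MF$ and
$\log_2|\mathcal X_{\bm d}|\le RF$ for all $k$ and $\bm d$. For a class
$\mathcal C$ of codes, let $M^\star_{\mathcal C}(R)$ be the infimum of those
$M$ for which $\mathcal C$ contains an $(M+\epsilon,R+\epsilon)$ code for
every $\epsilon>0$.

For $m\ge2$, let $X_{k,m}$ be the broadcast when user $k$ requests $W_m$
and all other users request $W_1$.

\subsection{Code Classes}

\begin{definition}[Block Placement]\label{def:block}
A code has \emph{block placement} if $\{2,\ldots,N\}$ is partitioned into
blocks $\mathcal B_\beta$, each of size at most $(N-1)/K$, such that the
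following hold. The seed consists of mutually independent parts $S_0$ and
$S_\beta$. Each cache is a tuple $Z_k=(Z_{k,0},(Z_{k,\beta})_\beta)$, where
$Z_{k,0}$ is a function of $(W_1,S_0)$ and $Z_{k,\beta}$ is a function of
$(W_1,W_{\mathcal B_\beta},S_\beta)$.
\end{definition}

This requires $N\ge K+1$. The functions are arbitrary, and the reference
file $W_1$ may enter all of them. Delivery and decoding are unrestricted.
In particular, a broadcast may depend on every file and every part of the
seed.

\begin{definition}[Fixed Combining]\label{def:fixed}
A code has \emph{fixed combining} if all nonconstant demands have the same
broadcast alphabet $\mathcal X$, which is an abelian group, and there are
homomorphisms $D_k:\mathcal X\to\mathcal Y_k$ with
$|\mathcal Y_k|=|\mathcal W|$ such that $W_{d_k}$ is a function of
$(D_kX_{\bm d},Z_k)$ for every $k$ and every nonconstant $\bm d$.
\end{definition}

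For example, user $k$ may read a fixed set of broadcast packets whose total
size is one file. The placement, the delivery, and the remaining decoding
step may be nonlinear, and the last two may depend on the demand in any way.

\begin{definition}[File-by-File Placement]\label{def:file}
A block placement is \emph{file-by-file} if its blocks are single files.
We then index the blocks by $m=2,\ldots,N$ and write $G_m=(W_m,S_m)$.
Such a code has
\begin{enumerate}[label=(\roman*)]
\item \emph{local delivery} if each broadcast is a function of $W_1$, $S_0$,
and the variables $G_m$ of the requested files;
\item \emph{minimal randomness} if $S_m$ is a function of
$(W_1,W_m,Z_{k,m})$ for all $k$ and all $m\ge2$.
\end{enumerate}
\end{definition}

Neither condition limits the key seed $S_0$.

\subsection{Exact Boundary}

Let $\overline M(R)$, $1\le R\le K$, be the piecewise linear function
through the corners \eqref{eq:corners}.

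\begin{theorem}[Exact Corners]\label{thm:corner}
Let $\mathcal C$ be the class of codes with block placement, where
$N\ge K+1$, or the class of codes with fixed combining, where $N\ge2$.
Every $(M,R)$ code in $\mathcal C$ satisfies
\begin{equation}
 \frac{M-1}{M_t-1}+\frac{R-1}{R_t-1}\ge2,\qquad 1\le t\le K-2.
 \label{eq:main}
\end{equation}
Moreover, $M^\star_{\mathcal C}(R_t)=M_t$ for all $0\le t\le K-1$.
For $1\le t\le K-2$ and $R_t\le R\le R_{t-1}$,
\begin{equation}
 0\le\overline M(R)-M^\star_{\mathcal C}(R)
 \le\frac2{(K-t)(K-t+1)}\le\frac13.
 \label{eq:gap}
\end{equation}
For $1\le R\le R_{K-2}$, the difference is zero.
\end{theorem}

The corner rates become dense as $K$ grows. For fixed $N\ge2$ and $R>1$,
the optimal memory under fixed combining therefore tends to
$1+(N-1)/(R-1)$.

\begin{theorem}[Exact Tradeoff]\label{thm:exact}
Let $N\ge K+1$. Let $\mathcal C$ be the class of codes that have
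file-by-file placement together with local delivery or minimal randomness.
Then $M^\star_{\mathcal C}(R)=\overline M(R)$ for all $1\le R\le K$.
\end{theorem}

\begin{proposition}[A Shannon-Type Obstruction]\label{prop:shannon}
For $N=2$ and every $K$, the constraints of the unrestricted model and the
Shannon-type inequalities on its files, seed, caches, and broadcasts are
consistent with $M=R=5/3$.
\end{proposition}

For $N=2$, $K=7$, and $t=3$, inequality \eqref{eq:main} reads $M+R\ge7/2$
and excludes this point.

\section{Independence and Recovery Identities}\label{sec:ind}

The first lemma appears in \cite{fang3} for three users. Its proof does not
depend on $K$.

\begin{lemma}[Perfect Shares]\label{lem:shares}
Each cache is independent of $W_{[N]}$. For every $k$ and $\bm d$, the tuple
$W_{[N]\setminus\{d_k\}}$ is independent of $(W_{d_k},Z_k,X_{\bm d})$.
If $\bm d$ is nonconstant, then
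\begin{align}
 H(Z_k\mid W_{d_k},X_{\bm d})&\le(M-1)F,\label{eq:zexcess}\\
 H(X_{\bm d}\mid W_{d_k},Z_k)&\le(R-1)F.\label{eq:xexcess}
\end{align}
In particular, $M\ge1$ and $R\ge1$.
\end{lemma}

\begin{proof}
The second statement combines \eqref{eq:decode} and \eqref{eq:secure}.
A request for $W_1$ shows that $V$ is independent of $(W_1,Z_k)$. A request
for $W_2$ shows that $W_1$ is independent of $Z_k$. Together these give the
first statement.

If $\bm d$ is nonconstant, some user does not request $W_{d_k}$, so
$W_{d_k}$ is independent of $X_{\bm d}$. Decoding now gives
\[
 H(Z_k\mid X_{\bm d})=H(W_{d_k},Z_k\mid X_{\bm d})
 =F+H(Z_k\mid W_{d_k},X_{\bm d}),
\]
which proves \eqref{eq:zexcess}. Interchanging $Z_k$ and $X_{\bm d}$ proves
\eqref{eq:xexcess}.
\end{proof}

Apply the lemma to $X^\ast=X_{K,2}$. For every $k<K$, we obtain
\begin{equation}
\begin{aligned}
 H(Z_k\mid W_1,X^\ast)&\le(M-1)F,\\
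 H(V\mid Z_k,W_1,X^\ast)&=(N-1)F,\\
 H(V\mid Z_K,W_1,X^\ast)&=(N-2)F.
\end{aligned}
\label{eq:pivot}
\end{equation}

\section{Merging Independent Copies}\label{sec:merge}

For $w\in\mathcal W$, let $\mathcal O_w$ be the set of states of positive
probability with $W_1=w$. Write $Z_k(\omega)$, $X_{\bm d}(\omega)$, and
$V(\omega)$ for the values at a state $\omega$. By \eqref{eq:decode}, the
decoders are correct at every state in $\mathcal O_w$. They remain correct
under any distribution on this set.

\begin{definition}[Mergeable Code]\label{def:merge}
An $(M,R)$ code is \emph{mergeable} if the following holds for every $w$,
every $L\in[K-1]$, and all distinct users $k_1,\ldots,k_L$. There are a
finite random variable $\Theta$ and a function $y$ with these properties.
Let $\Omega_1,\ldots,\Omega_L$ be any random states in $\mathcal O_w$,
jointly independent of $\Theta$. Put
\[
 Y=y(\Omega_1,\ldots,\Omega_L,\Theta),\qquad
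 C_k=(Z_k(\Omega_1),\ldots,Z_k(\Omega_L)).
\]
Then
\begin{align}
 H(V(\Omega_i)\mid Y,C_{k_i},\Theta)&=0,&&i\in[L],\label{eq:merge-a}\\
 H(Y\mid C_k,\Theta)&\le(N-1)(R-1)F,&&k\notin\{k_1,\ldots,k_L\}.
 \label{eq:merge-b}
\end{align}
\end{definition}

Thus user $k_i$ receives all nonreference files of copy $i$. The essential
point is that the bound in \eqref{eq:merge-b} does not grow with $L$. The
merged message is a device of the proof and need not be secure.

\begin{lemma}[Merging by Splicing]\label{lem:splice}
Every code with block placement is mergeable.
\end{lemma}

\begin{proof}
Arrange the files $2,\ldots,N$ on a cycle so that each block is an interval.
Let $f(s)$ be the file at position $s\in\mathbb Z_{N-1}$, and put
$b=\lfloor(N-1)/K\rfloor$. Since $(L+1)b\le N-1$, the positions
$s,s+b,\ldots,s+Lb$ have pairwise cyclic distance at least $b$. Blocks have
at most $b$ files, so these positions belong to different blocks.

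Let $\Theta=(\Theta_s)_s$ consist of $N-1$ independent states, each with the
original distribution given $W_1=w$. For each $s$, modify $\Theta_s$ as
follows. For $i\in[L]$, replace the files and the seed of the block
containing $f(s+ib)$ by their values in $\Omega_i$. The files and the seed
parts are independent in the original code, so the resulting state
$\widetilde\Omega_s$ lies in $\mathcal O_w$.

Let $Y_s$ be the broadcast at $\widetilde\Omega_s$ when user $k_i$ requests
$f(s+ib)$ for each $i$ and every other user requests $f(s)$. Put
$Y=(Y_s)_s$. By Definition~\ref{def:block}, the cache
$Z_k(\widetilde\Omega_s)$ is a function of
\[
 \widetilde C_k=(Z_k(\Theta_s),C_k).
\]
Hence user $k_i$ recovers $W_{f(s+ib)}(\Omega_i)$. Varying $s$ proves
\eqref{eq:merge-a}.

Any other user $k$ recovers $U=W_{f(s)}(\Theta_s)$ from
$(Y_s,\widetilde C_k)$. By Lemma~\ref{lem:shares} and the independence of
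$\Theta$ from the copies, $U$ is uniform and independent of
$\widetilde C_k$. The alphabet bound on $Y_s$ gives
\[
 H(Y_s\mid C_k,\Theta)\le H(Y_s\mid\widetilde C_k,U)
 =H(Y_s\mid\widetilde C_k)-F\le(R-1)F.
\]
Summing over $s$ proves \eqref{eq:merge-b}.
\end{proof}

\begin{lemma}[Merging by Addition]\label{lem:add}
Every code with fixed combining is mergeable.
\end{lemma}

\begin{proof}
Fix a nonconstant demand and a value of $Z_k$. Every value of $W_{d_k}$ is
still possible, by Lemma~\ref{lem:shares}. The decoder therefore maps a
subset of $\mathcal Y_k$ onto $\mathcal W$. Since
$|\mathcal Y_k|=|\mathcal W|$, it is a bijection from $\mathcal Y_k$ to
$\mathcal W$. It follows that $D_k$ is onto and that $D_kX_{\bm d}$ is a
function of $(Z_k,W_{d_k})$.

Take $\Theta$ constant and put $Y=(Y_2,\ldots,Y_N)$, where
\[
 Y_m=\sum_{i=1}^LX_{k_i,m}(\Omega_i).
\]
If $k\ne k_i$, user $k$ requests the known file $W_1=w$ in the $i$th term,
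so $D_kX_{k_i,m}(\Omega_i)$ is a function of $C_k$. User $k_i$ can thus
remove all other terms from $D_{k_i}Y_m$ and decode $W_m(\Omega_i)$. This
proves \eqref{eq:merge-a}. A user $k\notin\{k_1,\ldots,k_L\}$ knows
$D_kY_m$. Hence $H(Y_m\mid C_k)\le\log_2|\ker D_k|\le(R-1)F$, which proves
\eqref{eq:merge-b}.
\end{proof}

\section{The Corner Converse}\label{sec:corner}

\subsection{The Staircase Inequality}

The next lemma applies the demand grouping of \cite[Theorem~4]{yu2019} to
independent copies of a whole system. The copies may have different
distributions.

\begin{lemma}[Staircase Inequality]\label{lem:stair}
Consider a mergeable $(M,R)$ code and integers $t,L\ge1$ with $t+L\le K$.
Let $\Omega_1,\ldots,\Omega_L$ be independent random states in the same set
$\mathcal O_w$, and put
\[
 z_{i,k}=H(Z_k(\Omega_i)),\qquad
 v_{i,k}=H(V(\Omega_i)\mid Z_k(\Omega_i)).
\]
Then
\begin{equation}
 \sum_{i=1}^L\sum_{k=1}^iz_{i,k}+\binom{t+1}2(N-1)(R-1)F
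 \ge\sum_{i=1}^L\sum_{k=i+1}^{i+t}v_{i,k}.
 \label{eq:stair}
\end{equation}
The same inequality holds after any permutation of the users.
\end{lemma}

\begin{proof}
For $j\in[t]$, let $Y_j$ be a merged message for the users $k_i=j+i$,
$i\in[L]$. Choose the auxiliary variables of these messages independently
of each other and of the states, and collect them in $\Theta$. Write
$\bm Y_j=(Y_j,\ldots,Y_t)$, with $\bm Y_{t+1}$ empty. For $0\le i\le L$,
define
\[
 H_i(\cdot)=H(\cdot\mid\Omega_1,\ldots,\Omega_i,\Theta),\qquad
 P_i=\sum_{j=1}^tH_i(C_{j+i},\bm Y_j).
\]
All caches and messages are functions of the states and $\Theta$, so
$P_L=0$. None of the $t-j+1$ messages in $\bm Y_j$ serves user $j$.
By \eqref{eq:merge-b},
\begin{equation}
 P_0\le\sum_{i=1}^L\sum_{k=1}^tz_{i,k}+\binom{t+1}2(N-1)(R-1)F.
 \label{eq:p0}
\end{equation}

Fix $i\in[L]$. For each $j\in[t]$, submodularity gives
\[
 H_{i-1}(C_{j+i},\bm Y_{j+1})+H_{i-1}(\bm Y_j)
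 \ge H_{i-1}(C_{j+i},\bm Y_j)+H_{i-1}(\bm Y_{j+1}).
\]
Sum over $j$. The terms without caches telescope to $H_{i-1}(\bm Y_1)$,
which is at most $H_{i-1}(C_i,\bm Y_1)$. Shifting the index on the left
yields
\begin{equation}
 P_{i-1}+H_{i-1}(C_{t+i})\ge\sum_{j=1}^tH_{i-1}(C_{j+i},\bm Y_j).
 \label{eq:shift}
\end{equation}
By \eqref{eq:merge-a}, the tuple $(C_{j+i},\bm Y_j,\Theta)$ determines
$(Z_{j+i}(\Omega_i),V(\Omega_i))$. This pair is a function of $\Omega_i$
and is independent of $(\Omega_1,\ldots,\Omega_{i-1},\Theta)$. Therefore
\[
 H_{i-1}(C_{j+i},\bm Y_j)\ge z_{i,j+i}+v_{i,j+i}+H_i(C_{j+i},\bm Y_j).
\]
Independence also gives $H_{i-1}(C_{t+i})=\sum_{h=i}^Lz_{h,t+i}$.
Substitution in \eqref{eq:shift} gives
\[
 P_{i-1}-P_i+\sum_{h=i}^Lz_{h,t+i}
 \ge\sum_{k=i+1}^{i+t}(z_{i,k}+v_{i,k}).
\]
Sum over $i$ and use \eqref{eq:p0} and $P_L=0$. Copy $h$ contributes
$z_{h,1}+\cdots+z_{h,t+h}$ to the left side and
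$z_{h,h+1}+\cdots+z_{h,h+t}$ to the right side. Cancelling proves
\eqref{eq:stair}. Definition~\ref{def:merge} does not depend on the order
of the users, which proves the last statement.
\end{proof}

\subsection{Removing the Key Entropy}

\begin{proposition}[Bounds for Mergeable Codes]\label{prop:merge}
Let $t,L\ge1$. Every mergeable $(M,R)$ code satisfies
\begin{equation}
 \binom{L+1}2(M-1)+(N-1)\binom{t+1}2(R-1)\ge
 \begin{cases}
 (N-1)tL,&t+L\le K-1,\\
 (N-1)tL-1,&t+L=K.
 \end{cases}
 \label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
Fix a value $(w,x)$ of $(W_1,X^\ast)$. Apply Lemma~\ref{lem:stair} to $L$
independent states, each with the conditional distribution of the state
given this value. Then average over $(w,x)$.

The left side of \eqref{eq:stair} contains $\binom{L+1}2$ cache terms, all
with $k\le L<K$. By \eqref{eq:pivot}, each has average at most $(M-1)F$.
The right side contains $tL$ terms. Those with $k<K$ have average $(N-1)F$.
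User $K$ occurs only if $t+L=K$, and then exactly once, with average
$(N-2)F$. Dividing by $F$ proves \eqref{eq:two}.
\end{proof}

Take $1\le t\le K-2$ and $L=K-1-t$. Then
\[
 M_t-1=\frac{(N-1)t}{L+1},\qquad R_t-1=\frac L{t+1}.
\]
Dividing the first case of \eqref{eq:two} by $(N-1)tL/2$ gives
\eqref{eq:main}. The corner bound thus holds for every mergeable code.

\section{The Segments under File-by-File Placement}\label{sec:segments}

We now remove the loss of one unit in the second case of \eqref{eq:two}.
Throughout this section, the code belongs to the class of
Theorem~\ref{thm:exact}. In particular, $N\ge K+1\ge4$.

\subsection{Conditioning One File at a Time}

For $r,m\in\{2,\ldots,N\}$, define
\[
 T_{r,m}=(W_1,X_{K,r},G_2,\ldots,G_{m-1}).
\]

\begin{lemma}[Per-File Conditioning]\label{lem:perfile}
For every $r\ge2$,
\begin{align}
 \sum_{m=2}^NH(Z_{k,m}\mid T_{r,m})&\le(M-1)F,&&k<K,\label{eq:pf-a}\\
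 H(W_m\mid Z_{k,m},T_{r,m})&=F,&&(k,m)\ne(K,r).\label{eq:pf-b}
\end{align}
\end{lemma}

\begin{proof}
The variable $T_{r,m}$ determines $Z_{k,2},\ldots,Z_{k,m-1}$. By the chain
rule, the sum in \eqref{eq:pf-a} is at most $H(Z_k\mid W_1,X_{K,r})$.
Now apply \eqref{eq:zexcess}.

For \eqref{eq:pf-b}, note that user $k$ does not request $W_m$ in the demand
of $X_{K,r}$. Lemma~\ref{lem:shares} gives
\begin{equation}
 H(W_m\mid Z_k,X_{K,r},W_{[N]\setminus\{m\}})=F.
 \label{eq:hidden}
\end{equation}
Under minimal randomness, the conditioning variables in \eqref{eq:hidden}
determine $(Z_{k,m},T_{r,m})$, and \eqref{eq:pf-b} follows.

Under local delivery, $X_{K,r}$ is a function of $(W_1,S_0,G_r)$. If
$m\ne r$, then $G_m$ is independent of $T_{r,m}$. The entropy in
\eqref{eq:pf-b} equals $H(W_m\mid Z_{k,m},W_1)=F$. If $m=r$, the variables
$G_2,\ldots,G_{m-1}$ are independent of $(W_1,S_0,G_m)$ and may be dropped.
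The entropy then equals $H(W_m\mid Z_{k,m},W_1,X_{K,r})$, which is $F$ by
\eqref{eq:hidden}.
\end{proof}

\subsection{Reweighting the Copies}

\begin{proposition}[Segment Bound]\label{prop:segment}
For $1\le t\le K-2$ and $L=K-t$,
\begin{equation}
 \binom{L+1}2(M-1)+(N-1)\binom{t+1}2(R-1)\ge(N-1)tL.
 \label{eq:segment}
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
 z(r,m)=\frac1{K-1}\sum_{k=1}^{K-1}H(Z_{k,m}\mid T_{r,m}),\qquad
 A=\frac1{N-2}\sum_{r\ne m}z(r,m),\qquad B=\sum_mz(m,m),
\]
where $r$ and $m$ range over $\{2,\ldots,N\}$. Summing \eqref{eq:pf-a} over
$r$ gives
\begin{equation}
 \frac{N-2}{N-1}A+\frac1{N-1}B\le(M-1)F.
 \label{eq:ab}
\end{equation}

For each copy $i\in[L]$ and file $m\ge2$, choose an index $r_i(m)\ge2$,
subject to $r_L(m)\ne m$. Fix $w$ and a possible value $\tau_{i,m}$ of
$T_{r_i(m),m}$ given $W_1=w$. Build $\Omega_i$ by setting $W_1=w$, fixing
$S_0$ at any possible value, and drawing the variables $G_m$ independently,
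each from its conditional distribution given $T_{r_i(m),m}=\tau_{i,m}$.
This state lies in $\mathcal O_w$. Its entropies $z_{i,k}$ and $v_{i,k}$
are sums over the files.

The code is mergeable by Lemma~\ref{lem:splice}. Apply
Lemma~\ref{lem:stair} to independent states built in this way. Average over
the values $\tau_{i,m}$ given $w$, then over $w$, and then over the
permutations of users $1,\ldots,K-1$. User $K$ appears only in copy $L$,
where $r_L(m)\ne m$. By \eqref{eq:pf-b}, every term $v_{i,k}$ on the right
of \eqref{eq:stair} has average $(N-1)F$. Hence
\begin{equation}
 \sum_{i=1}^Li\sum_{m=2}^Nz(r_i(m),m)\ge c,\qquad
 c=(N-1)F\left[tL-\binom{t+1}2(R-1)\right].
 \label{eq:choice}
\end{equation}

First average \eqref{eq:choice} with every $r_i(m)$ uniform on the indices
different from $m$. Next keep this choice for $i=L$ and set $r_i(m)=m$ for
$i<L$. The two results are
\[
 \binom{L+1}2A\ge c,\qquad LA+\binom L2B\ge c.
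\]
Since $L\ge2$ and $N\ge4$, the number
\[
 \theta=\frac{L+1}{(L-1)(N-1)}
\]
lies in $[0,1]$. Combining the two inequalities with weights $1-\theta$
and $\theta$ gives
\[
 \binom{L+1}2\left(\frac{N-2}{N-1}A+\frac1{N-1}B\right)\ge c.
\]
Together with \eqref{eq:ab}, this is \eqref{eq:segment}.
\end{proof}

For $L=2$, the condition $\theta\le1$ is exactly $N\ge4$. This agrees with
the threshold in \cite{fang3}, where the three-user segment is optimal for
$N\ge4$ and can be improved for $N=3$.

\section{High-Memory Converse}\label{sec:high}

The last segment needs no structural condition. The argument below is the
pivot argument of \cite{fang3}, written for $K$ users.

\begin{lemma}[Last Segment]\label{lem:last}
Every $(M,R)$ code satisfies
\begin{equation}
 M+\left[(N-1)\binom K2-(K-1)\right](R-1)\ge(N-1)(K-1).
 \label{eq:last}
\end{equation}
\end{lemma}

\begin{proof}
Write $H'(\cdot)=H(\cdot\mid W_1)$ and
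$\mathcal A_j=(X_{k,m}:j\le k\le K,\ 2\le m\le N)$. Each $\mathcal A_j$
contains $X^\ast$. For $2\le j\le K-1$,
\[
 H'(Z_j,\mathcal A_{j+1})+H'(\mathcal A_j)
 \ge H'(Z_j,\mathcal A_j)+H'(\mathcal A_{j+1}).
\]
Summing and using $H'(\mathcal A_2)\le H'(Z_1,\mathcal A_2)$ gives
\begin{equation}
 \sum_{j=1}^{K-1}H'(Z_j,\mathcal A_{j+1})
 \ge\sum_{j=2}^{K-1}H'(Z_j,\mathcal A_j)+H'(\mathcal A_K).
 \label{eq:stars}
\end{equation}
User $j$ requests $W_1$ in every broadcast of $\mathcal A_{j+1}$.
By \eqref{eq:xexcess},
\[
 H'(Z_j,\mathcal A_{j+1})
 \le H'(Z_j,X^\ast)+\bigl[(K-j)(N-1)-1\bigr](R-1)F.
\]
The pair $(Z_j,\mathcal A_j)$ determines $V$. Thus \eqref{eq:pivot} gives
\begin{align*}
 H'(Z_j,\mathcal A_j)&\ge H'(Z_j,X^\ast)+(N-1)F,\qquad j<K,\\
 H'(\mathcal A_K)&\ge H'(X^\ast)+H'(\mathcal A_K\mid Z_K,X^\ast)
 \ge H'(X^\ast)+(N-2)F.
\end{align*}
Substitute these bounds in \eqref{eq:stars}. The terms $H'(Z_j,X^\ast)$
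cancel for $j\ge2$, and $H'(Z_1,X^\ast)-H'(X^\ast)\le(M-1)F$. What remains
is \eqref{eq:last}.
\end{proof}

\subsection{Completion of the Proofs}

Appendix~\ref{app:code} attains every corner with a code that has fixed
combining. For $N\ge K+1$, the same code has file-by-file placement, local
delivery, and minimal randomness. Running independent codes on parts of
the files preserves each of these properties. Memory sharing therefore
gives $M^\star_{\mathcal C}(R)\le\overline M(R)$ in every class considered.
Our converse inequalities are linear in $(M,R)$, so they pass to the limit
$\epsilon\downarrow0$.

Substitution shows that \eqref{eq:segment} holds with equality at
$(M_{t-1},R_{t-1})$ and $(M_t,R_t)$. Likewise, \eqref{eq:last} holds with
equality at $(M_{K-2},R_{K-2})$ and $(M_{K-1},R_{K-1})$.

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Both classes are mergeable by Lemmas~\ref{lem:splice} and~\ref{lem:add}.
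The first case of \eqref{eq:two} gives \eqref{eq:main}, and hence
$M^\star_{\mathcal C}(R_t)=M_t$ for $1\le t\le K-2$. The bound $M\ge1$
settles $t=0$. Lemma~\ref{lem:last} settles the last segment, including
$t=K-1$. The second case of \eqref{eq:two} differs from \eqref{eq:segment}
by one on the right side. Dividing this loss by $\binom{L+1}2$, with
$L=K-t\ge2$, gives \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:segment} gives $M^\star_{\mathcal C}(R)\ge\overline M(R)$
on $[R_t,R_{t-1}]$ for $1\le t\le K-2$. Lemma~\ref{lem:last} gives the same
bound on $[1,R_{K-2}]$.
\end{proof}

\section{Conclusion}

Under block placement or fixed combining, the known secure caching schemes
use the least possible memory at every corner rate, for any number of
users. Nonlinear encoding does not change this conclusion. Under
file-by-file placement with local delivery or minimal randomness, their
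whole memory-sharing curve is optimal for $N\ge K+1$.

The corner converse uses the structure of a code only through merging. Any
code that improves an interior corner must therefore be one whose
independent copies cannot be served together in the sense of
Definition~\ref{def:merge}. We have not determined whether such an
improvement exists. By Proposition~\ref{prop:shannon}, Shannon-type
inequalities on the variables of a single code cannot rule it out in
general.

\appendices

\section{Codes at the Corners}\label{app:code}

The points below are due to \cite{fangjoint,fangend}. We give a binary form
of their difference-sharing construction to verify the class properties.

Fix $0\le t\le K-1$. Let $E_t$ be the space of vectors over $\mathbb F_2$
indexed by the $t$-subsets of $[K]$. Write $u|_k$ for the coordinates of $u$
whose index contains $k$. Define $\delta:E_t\to E_{t+1}$ by
\[
 (\delta u)_J=\sum_{j\in J}u_{J\setminus\{j\}},
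\]
and take $\mathcal W=\delta E_t$.

If $k\in J$, then $(\delta u)_J$ is $u_{J\setminus\{k\}}$ plus coordinates
of $u|_k$. Hence $u\mapsto((\delta u)|_k,u|_k)$ is a bijection onto the
product of the two coordinate spaces. If $k\notin J$ and $v=\delta u$, then
\[
 v_J=\sum_{j\in J}v_{(J\cup\{k\})\setminus\{j\}},
\]
because each coordinate of $u$ occurs an even number of times in the sum of
the two sides. Thus $v|_k$ determines $v\in\mathcal W$, and
$F=\binom{K-1}t$. It also follows that $u\mapsto u|_k$ is a bijection from
$\ker\delta$ onto its coordinate space.

Let $\sigma:\mathcal W\to E_t$ be a right inverse of $\delta$. Draw
$S_2,\ldots,S_N$ uniformly from $\ker\delta$ and $S_0$ uniformly from
$E_{t+1}$, all independently. Put $U_1=0$ and
$U_m=\sigma(W_m+W_1)+S_m$ for $m\ge2$. The caches and broadcasts are
\[
 Z_{k,0}=(S_0+W_1)|_k,\qquad Z_{k,m}=U_m|_k,\qquad
 (X_{\bm d})_J=(S_0)_J+\sum_{j\in J}(U_{d_j})_{J\setminus\{j\}}.
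\]
For $k\in J$,
\begin{equation}
 (W_{d_k})_J=(X_{\bm d})_J+(S_0+W_1)_J
 +\sum_{j\in J\setminus\{k\}}(U_{d_j}+U_{d_k})_{J\setminus\{j\}}.
 \label{eq:dec}
\end{equation}
All terms after the first on the right are cached. User $k$ therefore
recovers its file from $X_{\bm d}|_k$, which has $F$ bits. This is fixed
combining.

Given the library, the shares $Z_{k,2},\ldots,Z_{k,N}$ are jointly uniform.
Given also $S_2,\ldots,S_N$, the key part $Z_{k,0}$ and the packets
$(X_{\bm d})_J$ with $k\notin J$ are jointly uniform, since they use
different coordinates of $S_0$. By \eqref{eq:dec}, the remaining packets
are functions of $(Z_k,W_{d_k})$. The distribution of the user's
observation thus depends on the library only through $W_{d_k}$, which
proves \eqref{eq:secure}.

The cache has $\binom{K-1}t+(N-1)\binom{K-1}{t-1}$ bits, and the broadcast
has $\binom K{t+1}$ bits. This gives $(M_t,R_t)$ for $t\le K-2$. For
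$t=K-1$, the only packet has $J=[K]$. Replace $S_0$ by $W_1$ and omit
$Z_{k,0}$, which is then zero. Recovery and security hold as before, and
the memory is $(N-1)(K-1)$.

In every case, $Z_{k,m}$ depends only on $(W_1,W_m,S_m)$, and the delivery
is local. Finally, $(W_1,W_m,Z_{k,m})$ determines $S_m|_k$ and hence $S_m$,
so the randomness is minimal.

\section{Proof of Proposition~\ref{prop:shannon}}\label{app:shannon}

It suffices to construct a normalized, nondecreasing, submodular set
function $h$ that satisfies the model constraints with $F=3$ and with value
at most $5$ on every cache and broadcast.

Start with the two files, the caches, and the broadcasts for nonconstant
demands. For a set $\mathcal S$ of these variables, let $a$ be the number of
files that belong to $\mathcal S$ or are decoded by a cache--broadcast pair
in $\mathcal S$. Let $p\ge q$ be the numbers of caches and broadcasts in
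$\mathcal S$, in decreasing order. Define $h=13-g$, where $g$ is given by
\[
\begin{array}{c|ccccccc}
 (p,q)&(0,0)&(1,0)&(2,0)&(\ge3,0)&(1,1)&(2,1)&\text{other}\\ \hline
 a=0&13&8&5&3&-&-&-\\
 a=1&10&5&2&0&3&1&0\\
 a=2&7&2&0&0&0&0&0
\end{array}
\]
A dash marks an impossible case. The function $g$ is nonnegative and
nonincreasing. For distinct $x,y\notin\mathcal S$, we must check
\[
 g(\mathcal S\cup\{x\})+g(\mathcal S\cup\{y\})
 \le g(\mathcal S)+g(\mathcal S\cup\{x,y\}).
\]
This is an equality if $x$ or $y$ is a file already counted by $a$. It is
also immediate if the left side is at most $g(\mathcal S)$. The remaining
cases are listed below, with the least possible value of the last term.
The word ``kind'' distinguishes caches from broadcasts.
\[
\begin{array}{c|c|l|c}
 a&(p,q)&x,y&\text{inequality}\\ \hline
 0&(0,0)&\text{two files}&10+10\le13+7\\
 0&(0,0)&\text{one file and one nonfile}&10+8\le13+5\\
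 0&(0,0)&\text{two nonfiles}&8+8\le13+3\\
 0&(1,0)&\text{each a file or of the kind in }\mathcal S&5+5\le8+2\\
 0&(2,0)&\text{both of the kind in }\mathcal S&3+3\le5+3\\
 0&(\ge3,0)&\text{both of the kind in }\mathcal S&3+3\le3+3\\
 1&(0,0)&\text{the other file and one nonfile}&7+5\le10+2\\
 1&(1,0)&\text{both of the other kind, each keeping }a=1&3+3\le5+1
\end{array}
\]
Thus $h$ is submodular.

Each file has value $3$, and the two files together have value $6$. Each
cache and broadcast has value $5$. A cache--broadcast pair has value $10$.
Adding its requested file leaves this value unchanged, and adding the other
file raises it to $13$. These are the recovery and security constraints.

Treat the broadcast for a constant demand as a duplicate of the requested
file. Its security constraint holds because
$h(Z_k,W_1,W_2)-h(Z_k,W_m)=11-8=3$ for $m=1,2$. Finally, add the seed by
setting $h(\mathcal S\cup\{S\})=\min\{13,h(\mathcal S)+7\}$. This is a
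truncation of a submodular nondecreasing function and is again of that
type. It makes the seed independent of the files and makes every variable
a function of the seed and the files. All constraints hold with
$M=R=5/3$. \hfill$\square$

\end{document}
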